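# Popularity on the Roommate Diversity Problem with Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a roommate diversity game, red and blue agents are divided into rooms of size $s$, and each agent cares only about the fraction of red agents in its room. Ge and Itoh showed that popularity, strict popularity and mixed popularity are all intractable when $s$ is part of the input. We study the three notions for single-peaked preferences, meaning that preferences fall strictly on both sides of the peak. Ties across the peak are allowed.

For such preferences, and with no bound on the size or number of rooms, we give polynomial-time algorithms that test whether an outcome is popular and that find a strictly popular outcome whenever one exists. They also apply to single-peaked hedonic diversity games and anonymous hedonic games. Three hardness results, all with $s$ part of the input, mark the limits of these algorithms.

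- Deciding whether a single-peaked game has a popular outcome is NP-complete, even with eight rooms and strict Euclidean preferences.
- A mixed popular outcome cannot be computed in polynomial time unless P = NP, even with strict Euclidean preferences.
- If ties on the same side of the peak are allowed, testing popularity is co-NP-complete and deciding existence is $\Sigma_2^p$-complete, even with trichotomous preferences.

## 1 Introduction

The roommate diversity problem of Boehmer and Elkind [6] models the formation of equal-sized groups from two kinds of agents, such as junior and senior staff. An outcome is popular if it loses no majority vote against another outcome, and strictly popular if it wins every such vote. Ge and Itoh [13] proved that a popular outcome can always be found efficiently for rooms of size two. For unbounded rooms they showed that the existence questions for popular and strictly popular outcomes are co-NP-hard, and that mixed popular outcomes are hard to compute.

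Other models of coalition formation behave similarly. Brandt and Bullinger [8] test popularity and find strictly popular partitions in polynomial time when coalitions have size at most two. They show that both tasks become intractable at size three, even for strict, globally ranked preferences. In additively separable and fractional hedonic games, the existence of a popular partition is $\Sigma_2^p$-complete [10], and that of a strictly popular one is complete for a class containing $\mathrm P^{\mathrm{NP}}$ [14]. Testing popularity is also hard in house allocation with lower quotas of three [11].

It is therefore natural to ask whether any reasonable assumption makes popularity tractable for large coalitions. The roommate diversity problem suggests one. Fractions lie on a line, and an agent will often have an ideal fraction and like others less as they move away from it. For a single collective decision, such preferences guarantee an unbeaten alternative [5]. Majority voting over several points of a line has been studied in facility location [2], with an algorithm for a fixed number of facilities and Euclidean voters [15]. Those facilities have no capacities. Here the fraction of a room dictates exactly how many agents of each colour it holds.

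### 1.1 Our results

For single-peaked preferences (Definition 1) and arbitrary room size, we prove the following.

- Popularity of a given outcome can be tested in polynomial time (Theorem 7).
- A strictly popular outcome can be found in polynomial time, or shown not to exist (Theorem 11).
- Computing a mixed popular outcome is NP-hard, even for strict Euclidean preferences (Theorem 16).
- Deciding whether a popular outcome exists is NP-complete, even for strict Euclidean preferences and eight rooms (Theorem 19).

For weakly single-peaked preferences, which may be flat on either side of the peak, testing is co-NP-complete and existence is $\Sigma_2^p$-complete, even with three indifference classes (Theorem 22). Thus excluding flat stretches lowers both problems by exactly one level of the polynomial hierarchy.

The algorithms of [8] are derived from an algorithm for mixed popularity. Theorem 16 closes that route in our setting. We show instead that either rotating at most three agents defeats the given outcome, or each fraction is of interest to at most twelve simply structured groups of agents. In the second case, dynamic programming finds the strongest challenger.

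The rotation argument is standard for popular matchings [1] and also appears in [13]. The encoding of votes by the weights $0,1,2$ follows [4]. Our use of nested preference levels in Section 5 is in the spirit of the hardness proof for Monroe's rule in [3].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[t,u]=\{t,\dots,u\}$. For a statement $E$, the number $\mathbf 1[E]$ is $1$ if $E$ holds and $0$ otherwise.

### 2.1 Roommate Diversity Problem

A game $G=(R,B,s,(\succsim_a)_{a\in N})$ has red agents $R$, blue agents $B$ and a room size $s$. Here $N=R\cup B$ has $n=ks$ elements. An *outcome* $\pi$ partitions $N$ into $k$ rooms of size $s$.

We identify the fraction $j/s$ with the *position* $j\in[0,s]$. A room at position $j$ has $j$ red seats and $s-j$ blue seats. Each $\succsim_a$ is a weak order on the positions, and $\pi[a]$ is the position of the room containing $a$.

An *assignment* is a map $\sigma:N\to[0,s]$. Its *load* at $j$ is $(|\sigma^{-1}(j)\cap R|,|\sigma^{-1}(j)\cap B|)$. It is *feasible* if, for every $j$, this load belongs to
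$$L_j=\{(tj,\,t(s-j)) : t=0,1,2,\dots\}.$$
The feasible assignments are exactly the maps $a\mapsto\pi[a]$ given by outcomes.

### 2.2 Single-Peaked Preferences

**Definition 1.** The relation $\succsim_a$ is *single-peaked* if, for all positions $i<j<l$, we have $j\succ_a i$ or $j\succ_a l$. It is *weakly single-peaked* if we always have $j\succsim_a i$ or $j\succsim_a l$.

The second notion is the one called single-peaked in [6]. The two agree for strict preferences, that is, preferences without ties.

A relation is *Euclidean* if it ranks positions by their distance from a real *ideal point*. Euclidean relations are single-peaked. A relation is *trichotomous* if it has at most three indifference classes, called approved, neutral and disapproved in decreasing order.

An agent has *reach* $\rho\ge0$ from position $p$ in direction $\varepsilon\in\{1,-1\}$ if it is Euclidean with ideal point $p+\varepsilon(\rho/2+1/4)$. Its preferences are strict, and the positions it prefers to $p$ are exactly $p+\varepsilon,\dots,p+\varepsilon\rho$. A *resident* of $p$ has ideal point $p+1/4$, so its reach is $0$.

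### 2.3 Popularity

The margin $\phi(\pi',\pi)$ is the number of agents who prefer $\pi'$ minus the number who prefer $\pi$. It depends only on the two assignments. An outcome $\pi$ is *popular* if $\phi(\pi',\pi)\le0$ for all $\pi'$, and *strictly popular* if $\phi(\pi',\pi)<0$ for all $\pi'\ne\pi$.

A *mixed outcome* $\mu$ is a probability distribution over outcomes, given as a list. Margins extend to mixed outcomes by taking expectations over independent draws. We call $\mu$ *popular* if $\phi(\pi',\mu)\le0$ for all $\pi'$. A mixed popular outcome always exists [13].

Against an outcome or a mixed outcome $\mu$, the *score* of agent $a$ at position $j$ is
$$w_a(j)=2\Pr_{\pi\sim\mu}\big[j\succ_a\pi[a]\big]+\Pr_{\pi\sim\mu}\big[j\sim_a\pi[a]\big].$$
Its *vote* is $w_a(j)-1$. The margin $\phi(\pi',\mu)$ is the sum of the votes at the positions $\pi'[a]$.

**Observation 2.** If $\pi$ is popular and every agent weakly prefers $\pi'$ to $\pi$, then every agent is indifferent between them. Hence $\pi'$ is popular.

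### 2.4 Problems Used in the Reductions

An instance of Exact Cover by 3-Sets (X3C) consists of 3-element sets $A_1,\dots,A_q\subseteq[m]$, where $m$ is a positive multiple of $3$. It asks whether $m/3$ of the sets cover $[m]$. Both X3C and 3-SAT are NP-complete [12].

Given a 3-CNF formula $\psi$ over $V_\exists\cup V_\forall$, it is $\Sigma_2^p$-complete to decide whether some truth assignment of $V_\exists$ has no extension satisfying $\psi$ [16].

## 3 Testing Popularity

Fix a single-peaked game and an outcome $\pi$. All scores in this section are taken against $\pi$.

### 3.1 Envy Chains

Agent $a$ *envies* agent $b$ if they have the same colour and $\pi[b]\succ_a\pi[a]$. An *envy chain* consists of agents $a,b,c$, possibly with $c=a$, such that $a$ envies $b$ and $b$ envies $c$.

**Lemma 3.** If $\pi$ has an envy chain, it is not popular.

*Proof.* If $c=a$, exchange $a$ and $b$. Otherwise give $a$ the seat of $b$, give $b$ the seat of $c$, and give $c$ the seat of $a$. No room changes position. Two agents gain and at most one loses. ∎

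Let $I_a=\{j:w_a(j)>0\}$. If $i<j<l$ and $i,l\in I_a$, then Definition 1 gives $w_a(j)=2$. Thus $I_a$ is an interval whose interior points have score $2$. In particular, $\pi[a]$ is an endpoint of $I_a$.

We call $a$ *right-leaning* if $\pi[a]=\min I_a$, and *left-leaning* otherwise. A *group* is a maximal nonempty set of agents with the same colour, the same lean and the same position in $\pi$. That position is the *origin* of the group. Its *span* is the union of the intervals $I_a$ of its members, which is again an interval.

**Lemma 4.** If $\pi$ has no envy chain, every position lies in the spans of at most twelve groups.

*Proof.* Suppose that $j$ lies in the spans of four right-leaning groups of one colour, with origins $h_1<h_2<h_3<h_4\le j$. Choose $a$ in the first group and $b$ in the second with $j\in I_a\cap I_b$. Choose any $c$ in the third group.

Then $h_2$ is interior to $I_a$ and $h_3$ is interior to $I_b$, so $a,b,c$ is an envy chain. The left-leaning case is symmetric. Each colour and lean therefore contributes at most three groups. ∎

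### 3.2 Finding the Strongest Challenger

The score functions within a group are totally ordered pointwise. Indeed, each equals $1$ at the origin, $2$ in the interior of its interval, $1$ or $2$ at the far endpoint, and $0$ elsewhere. For each group $g$, list its members as $a^g_1,a^g_2,\dots$ with pointwise nonincreasing scores.

A *plan* consists of loads $(r_j,b_j)\in L_j$ summing to $(|R|,|B|)$, together with integers $x_{g,j}\ge0$ for each group $g$ and each $j$ in its span. We say that $x_{g,j}$ seats at $j$ are *reserved* for $g$. We require that

- $\sum_jx_{g,j}\le|g|$ for every group $g$;
- at most $r_j$ seats at $j$ are reserved for red groups, and at most $b_j$ for blue groups.

List the positions of the seats reserved for $g$ as $j^g_1,j^g_2,\dots$, in order of nonincreasing distance from its origin. The *value* of the plan is $\sum_g\sum_i w_{a^g_i}(j^g_i)$.

**Lemma 5.** Every plan yields a feasible assignment with the same loads whose total score is at least the value of the plan. Every feasible assignment yields a plan with the same loads whose value is at least the total score of the assignment.

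*Proof.* Given a plan, seat $a^g_i$ at $j^g_i$. Fill the remaining seats with the remaining agents of the appropriate colour. Their scores are nonnegative.

Given an assignment, reserve for each group the seats of those members who have positive score. Suppose that $a$ precedes $b$ in the list of the group, that both have positive score, and that the seat $j$ of $a$ is closer to the origin than the seat $j'$ of $b$. Then
$$w_a(j')\ge w_b(j')>0.$$
Hence $j$ is either the origin or interior to both $I_a$ and $I_b$, so $w_a(j)=w_b(j)$. Exchanging $a$ and $b$ keeps both scores positive and does not lower their sum.

Repeating such exchanges sorts the agents. Afterwards, replacing the $i$-th of them by $a^g_i$ cannot lower the $i$-th score. ∎

**Lemma 6.** If $\pi$ has no envy chain, a feasible assignment with maximum margin against $\pi$ can be found in polynomial time. The same holds if we maximize only over assignments whose loads differ from those of $\pi$.

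*Proof.* By Lemma 5, it suffices to find a plan of maximum value. We construct a layered directed graph with layers $-1,0,\dots,s$. A vertex in layer $j$ records

- the numbers of red and blue seats at positions at most $j$;
- for each group $g$ whose span contains $j$, integers $0\le u_g\le t_g\le|g|$.

Here $t_g$ is the total number of seats reserved for $g$, and $u_g$ is the number at positions at most $j$. If $j$ is the last position of the span, we require $u_g=t_g$. Layer $-1$ has one vertex, with both seat counts zero. By Lemma 4, a vertex consists of at most $26$ integers in $[0,n]$.

Consider vertices in layers $j-1$ and $j$. Let $u'_g$ be the earlier counter of $g$, or $0$ if its span starts at $j$. Join the two vertices if

- they agree on every common $t_g$;
- all numbers $x_{g,j}=u_g-u'_g$ are nonnegative;
- the increase in the seat counts belongs to $L_j$ and accommodates these reservations.

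In the list of seats reserved for $g$, those at $j$ have ranks $u'_g+1,\dots,u_g$ if $g$ is left-leaning. They have ranks $t_g-u_g+1,\dots,t_g-u'_g$ if $g$ is right-leaning. The arc therefore determines their contribution to the value. We take the sum of these contributions as its length.

Plans correspond to paths from layer $-1$ to vertices of layer $s$ with seat counts $(|R|,|B|)$, and value equals length. A longest path in this acyclic graph can be found in polynomial time. For the second claim, add one bit recording whether some load has differed from that of $\pi$. ∎

**Theorem 7.** In a roommate diversity game with single-peaked preferences, we can decide in polynomial time whether a given outcome is popular. If it is not, we can find a more popular outcome.

*Proof.* Search for an envy chain. Apply Lemma 3 if there is one and Lemma 6 otherwise. ∎

## 4 Strict Popularity

Preferences remain single-peaked. We first work with assignments. A feasible assignment is *strictly popular* if it has positive margin against every other feasible assignment.

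**Lemma 8.** A feasible assignment $\sigma$ is strictly popular if and only if the following conditions hold. They can be checked in polynomial time.

1. No agent envies another.
2. There are no agents $a,b$ of the same colour with $\sigma(a)\ne\sigma(b)$ who are both indifferent between $\sigma(a)$ and $\sigma(b)$.
3. Every feasible assignment with different loads has negative margin against $\sigma$.

*Proof.* If condition 1 or 2 fails, exchanging the two agents gives another assignment with nonnegative margin. Condition 3 is clearly necessary.

Conversely, assume all three conditions, and let $\sigma'\ne\sigma$ have the same loads as $\sigma$. By condition 1, nobody gains in $\sigma'$. Suppose that nobody loses. Consider a colour in which some agent moves, and the positions occupied by that colour.

Each moving agent is indifferent between its old and new positions. These must be consecutive occupied positions, since it would envy an agent between them. As the loads are unchanged, a move between two consecutive positions is balanced by a move in the opposite direction. This contradicts condition 2.

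Conditions 1 and 2 can be checked directly. Once condition 1 holds, Lemma 6 checks condition 3. ∎

It remains to find a candidate. Let $\mathcal F_R$ consist of $\emptyset$, $R$, and the sets
$$\{a\in R:u\succ_a v\},\qquad \{a\in R:u\succsim_a v\}\qquad(0\le u<v\le s).$$
Define $\mathcal F_B$ in the same way, and put $\mathcal F=\{X\cup Y:X\in\mathcal F_R,\ Y\in\mathcal F_B\}$. Then $|\mathcal F|=O(s^4)$.

**Lemma 9.** If $\sigma$ is strictly popular, then $N_t=\{a:\sigma(a)\le t\}$ belongs to $\mathcal F$ for every $t$.

*Proof.* Consider the red agents, and assume that $N_t\cap R$ is neither empty nor $R$. Among the positions occupied by red agents, let $u$ be the last one that is at most $t$, and let $v$ be the next one.

If $\sigma(a)<u$, then $\sigma(a)\succsim_a u$ by Lemma 8, so Definition 1 gives $u\succ_a v$. If $\sigma(a)=u$, then $u\succsim_a v$. Symmetrically, agents beyond $v$ strictly prefer $v$ to $u$, and agents at $v$ weakly prefer it.

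The red agents who are indifferent between $u$ and $v$ thus sit at $u$ or $v$. By condition 2, they all sit at the same one. Hence $N_t\cap R\in\mathcal F_R$. The argument for blue agents is identical. ∎

**Lemma 10.** There is a polynomial-time algorithm that returns at most one feasible assignment, and returns the strictly popular assignment if there is one.

*Proof.* A *$(t,A)$-assignment* is a map $A\to[0,t]$ whose load at each $j\le t$ belongs to $L_j$. For each $t$ and each $A\in\mathcal F$, we store at most one such map $T(t,A)$. For $t=-1$, we store only the empty map $T(-1,\emptyset)$.

To compute $T(t,A)$, consider every stored $T(t-1,A')$ such that $A'\subseteq A$ and the colour counts of $A\setminus A'$ belong to $L_t$. Extend it by sending $A\setminus A'$ to $t$. Scan the resulting candidates in any order. Keep the first, and replace the current map whenever the next one beats it in a vote among $A$. At the end, return $T(s,N)$ if it is defined.

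Let $\sigma$ be strictly popular. Any other $(t,N_t)$-assignment can be completed to a feasible assignment by using $\sigma$ outside $N_t$. The agents outside $N_t$ are indifferent to this change. Hence $\sigma|_{N_t}$ beats every other $(t,N_t)$-assignment in a vote among $N_t$.

By Lemma 9 and induction on $t$, the map $\sigma|_{N_t}$ is a candidate for $T(t,N_t)$. It is kept when the scan reaches it and is never replaced. Thus $T(s,N)=\sigma$. ∎

**Theorem 11.** In a roommate diversity game with single-peaked preferences, we can find a strictly popular outcome, or determine that none exists, in polynomial time.

*Proof.* An outcome is strictly popular exactly when its assignment is strictly popular and no other outcome has that assignment. The latter holds exactly when $s=1$ or no two rooms share a position. Apply Lemmas 10 and 8, and then check this condition. ∎

Lemmas 3–6 and 8–10 use no property of the sets $L_j$ except that membership can be tested efficiently. They therefore cover other models.

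**Corollary 12.** Popularity can be tested, and a strictly popular outcome found if one exists, in polynomial time in each of the following models:

1. hedonic diversity games [9], where coalitions have any size, with single-peaked preferences over the fraction of red members;
2. anonymous hedonic games [7], with single-peaked preferences over coalition sizes;
3. house allocation with lower and upper quotas [11], when every applicant must be assigned and all have complete preferences that are single-peaked along a given order of the projects.

*Proof.* In model 1, the positions are the $O(n^2)$ possible fractions. The permitted loads at a fraction $\theta$ are $(0,0)$ and all $(r,b)$ with $r/(r+b)=\theta$. An assignment comes from a unique partition exactly when every nonzero load has $\gcd(r,b)=1$.

Models 2 and 3 have one colour. In model 2, the permitted loads at size $j$ are the multiples of $j$. The partition is unique exactly when each size $j\ge2$ has load $0$ or $j$. In model 3, outcomes are assignments, and the permitted loads are $0$ and the integers between the two quotas. ∎

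## 5 Mixed Popularity

We reduce from X3C. We begin with a tool that is used again in Section 6. It lets Euclidean blue agents attach an arbitrary integer reward to each displacement of a room.

### 5.1 Frames

A *frame* consists of *base positions* $0<p_1<\dots<p_k$, one for each room. Each room is *fixed* or *mobile*.

A fixed room has the *zone* $Z_i=\{p_i\}$. A mobile room has a direction $\varepsilon_i\in\{1,-1\}$, a range $D_i\ge1$, and the zone
$$Z_i=\{p_i+\varepsilon_id:d\in[0,D_i]\}.$$
It also has a *reward* $f_i:[0,D_i]\to\mathbb Z$ with $f_i(0)=0$. We require that the zones are disjoint and that, for each mobile room $i$, room $i+\varepsilon_i$ exists and is fixed.

A game on this frame has $r=\sum_ip_i$ red agents. An outcome is *framed* if it has exactly one room in each zone. The *displacement* $d_i$ is then the distance of that room from $p_i$. Counting red agents gives $\sum_{i\text{ mobile}}\varepsilon_id_i=0$.

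**Lemma 13.** Let $F\ge1$ be an integer bounding all $|f_i(d)|$, and put $s=21kFr$. In time polynomial in $s$, we can construct $ks-r$ blue agents with strict Euclidean preferences, of whom $s-p_i$ have *home* $p_i$, such that the following hold. Here $v(\pi)$ is the total blue vote for $\pi$ against being at home.

1. Every blue agent prefers its home to every other base position.
2. If $\pi$ is framed, then $v(\pi)\le\sum_{i\text{ mobile}} f_i(d_i)$. Equality can be achieved by rearranging the blue agents.
3. If $\pi$ is not framed, then $v(\pi)<-r$.

*Proof.* For each mobile room $i$ and each $d\in[D_i]$, put
$$a_i(d)=\left\lfloor\frac{s-p_i}{2}\right\rfloor-Fd,\qquad o_i(d)=f_i(d)+(s-p_i)-2a_i(d).$$
All zones lie in $[1,r]$. Hence $a_i$ is decreasing, with values between $0$ and $s/2$. Also
$$o_i(d)=f_i(d)+2Fd+((s-p_i)\bmod2),$$
so $o_i$ is nondecreasing, with values between $0$ and $4Fr$.

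Set $a_i(D_i+1)=o_i(0)=0$. For each $d\in[D_i]$, create the following agents.

| Agents | Number | Home | Direction | Reach from home |
|---|---|---|---|---|
| Insiders | $a_i(d)-a_i(d+1)$ | $p_i$ | $\varepsilon_i$ | $d$ |
| Outsiders | $o_i(d)-o_i(d-1)$ | $p_{i+\varepsilon_i}$ | $-\varepsilon_i$ | $\lvert p_{i+\varepsilon_i}-p_i\rvert-d$ |

There are $O\le4kFr$ outsiders in total. Add blue residents until each $p_i$ is the home of $s-p_i$ blue agents.

For $d\ge1$, exactly $a_i(d)$ insiders and $o_i(d)$ outsiders prefer $p_i+\varepsilon_id$ to their homes. Nobody prefers a base position to its home, which proves claim 1.

For claim 2, suppose that $d_i\ge1$. Of the blue agents with home $p_i$, the $a_i(d_i)$ interested insiders can vote $1$, and all others must vote $-1$. The $o_i(d_i)$ interested outsiders can also vote $1$. These agents contribute at most
$$2a_i(d_i)-(s-p_i)+o_i(d_i)=f_i(d_i).$$
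Every blue agent not counted in this way votes at most $0$, and its home room has not moved.

To achieve equality, leave the latter agents at home and seat the interested agents in their displaced rooms. They fit because $s/2+O\le s-r$. The agents who must vote $-1$ fill the remaining seats.

For claim 3, the outsiders score at most $2O$ in total. Any other blue agent has positive score only in the zone of its home. The non-outsiders with home $p_i$ score $0$ in total if $Z_i$ has no room, at most $s$ if it has one room, and at most $3s/2$ in any case.

An outcome that is not framed has a room outside all zones, or a zone with at least two rooms. Its total blue score is therefore at most $ks-s/2+2O$. Subtracting $|B|=ks-r$ gives
$$v(\pi)\le r-s/2+2O<-r.\qquad∎$$

By claim 3, an outcome that is not framed loses to every outcome in which all blue agents are at home, whatever the red agents prefer.

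### 5.2 Roommate Diversity Game

Given an X3C instance, put
$$L=2qm+3,\quad W=7qm,\quad K=\frac{m(m+1)}2,\quad T=2Lm,\quad M=mT+2KW.$$
For $j\in[q+1]$, let $c_j=M+(2m+2)(j-1)$.

We define a set $H$ of $L$ positions called *houses*. The *low* houses are $M$ and the positions
$$c_j+2e+\mathbf 1[e\notin A_j]\qquad(j\in[q],\ e\in[m]).$$
The *high* houses are $c_{q+1}+1,\dots,c_{q+1}+qm+2$. All houses lie in $[M,M+W]$. Put $S=\sum_{h\in H}h$. The low houses sum to less than $S/2$, since they are fewer and smaller than the high ones.

Let $x_j=2(M+W)-c_j$ for $j\in[q]$, and let $p_*=M+2W+4m$. The frame and the red agents are as follows.

| Room | Base | Movement | Red agents |
|---|---|---|---|
| House $h\in H$ | $h$ | fixed | $S$ *active* agents for all houses together |
| Set room $j\in[q]$ | $x_j-1$ | right, range $1$ | $x_j-3T$ *keen* agents and $3T-1$ residents |
| Neighbour of set room $j$ | $x_j+1$ | fixed | $x_j+1$ residents |
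| Balancing room | $p_*$ | left, range $m/3$ | $p_*$ residents |

A keen agent has reach $1$ to the right from the base of its room. The home of a red agent that is not active is the base of its room.

There are $T$ active agents of each *type* $e\in[m]$. The other $S-mT$ active agents have type $0$. An active agent of type $e$ has ideal point
$$z_e=M+W+e+\tfrac14.$$
All these points lie to the right of the houses and to the left of all other zones. In particular, every active agent prefers larger houses to smaller ones.

The rewards are specified below. The blue agents are then supplied by Lemma 13.

### 5.3 Predefined Outcomes

An outcome is *basic* if all agents other than the active ones are at home. Let $\mu_0$ be the uniform distribution over basic outcomes. It is used only in the analysis. Under $\mu_0$, each active agent is in house $h$ with probability $h/S$.

Against $\mu_0$, an active agent in house $h$ scores
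$$\omega(h)=\frac1S\Big(h+2\sum_{h'\in H,\ h'<h}h'\Big).$$
The function $\omega$ is increasing, and $\sum_hh\,\omega(h)=S$. At a position $x$ in any other zone, an active agent of type $e$ scores
$$w_e(x)=\frac2S\sum_{h\in H,\ h<2z_e-x}h.$$
Since $x\ge x_q-1$, only low houses occur in this sum, so $w_e(x)<1$. In the zone of the balancing room, $w_e(x)=0$.

We have $2z_e-x_j=c_j+2e+\frac12$. Consequently
$$\gamma_j=w_0(x_j)-\omega(M)$$
lies between $0$ and $1$. We call $w_e(x_j)-w_0(x_j)$ the *bonus* of type $e$ at $x_j$. For $e\ge1$, it equals $2/S$ times a sum of exactly $e-1+\mathbf 1[e\in A_j]$ houses.

Put
$$y_j=2(x_j-3T)+3T\gamma_j-(x_j-1),\qquad \eta=\frac{2T(K-1)(M+W)}S,\qquad \tau=\lfloor\eta\rfloor+1.$$
Set room $j$ has reward $-\lceil y_j\rceil$ at displacement $1$. The balancing room has reward $p_*-\tau$ at displacement $m/3$. At every other positive displacement, its reward is $-(r+1+\sum_j|\lceil y_j\rceil|)$. All rewards are polynomially bounded, so the construction takes polynomial time.

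### 5.4 Hardness

**Lemma 14.** Every basic outcome has margin $0$ against $\mu_0$. If the X3C instance has no solution, every other outcome has negative margin against $\mu_0$. If it has a solution, some outcome has positive margin against $\mu_0$.

*Proof.* The first claim follows from $\sum_hh\,\omega(h)=S$. For the others, we need only consider framed outcomes $\pi$.

Define the *reduced score* of an active agent by subtracting $\omega(M)$ from its score. For other red agents, the reduced score equals the score. For each active agent outside the houses, one red seat in a house is held by an agent with score $0$. Hence the total red score is at most
$$S+\text{the total reduced score of the red agents outside the houses}.\tag{1}$$
Equality holds if all those seats are in house $M$.

Consider a room, other than a house, that is at its base position $p$. It contributes at most $p$ to (1), with equality only if it contains exactly its own red agents. If no room is displaced, this and claim 1 of Lemma 13 give $\phi(\pi,\mu_0)\le0$, with equality only for basic outcomes.

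Otherwise, let $J$ be the set of displaced set rooms. The balancing room has displacement $|J|\ge1$. If $|J|\ne m/3$, its reward makes the margin negative. So assume $|J|=m/3$.

The balancing room now contributes at most $0$ to (1). In set room $j\in J$, its own keen agents contribute $2$ each. An active agent contributes $\gamma_j$ plus its bonus, and any other red agent contributes $0$. As $0\le\gamma_j\le2$, the room contributes at most $2(x_j-3T)+3T\gamma_j$ plus the bonuses collected there.

Subtracting $r$ and adding the rewards gives
$$\phi(\pi,\mu_0)\le\sum_{j\in J}(y_j-\lceil y_j\rceil)+\text{total bonus}-\tau.\tag{2}$$
If the sets indexed by $J$ miss an element, the total bonus is at most $\eta<\tau$. The margin is then negative.

Now let $J$ be a solution. Displace its set rooms by $1$ and the balancing room by $m/3$. Fill set room $j\in J$ with its keen agents and the $3T$ active agents whose types belong to $A_j$. Move the residents of these rooms, and $m/3$ residents of the balancing room, into house $M$. These are $mT\le M$ agents. The agents of type $0$ fill the other red seats in the houses, and all other red agents stay in their rooms.

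With the blue agents arranged as in Lemma 13, equality holds in (2). The total bonus is at least $2TKM/S$. Using $M\ge2KW$ and $S\le2LM$, we get
$$\frac{2TKM}S-\eta=\frac{2T}S\big(M-(K-1)W\big)\ge\frac{TM}S\ge m.$$
Thus the margin is at least $m-m/3-1>0$. ∎

**Lemma 15.** Let $\mu$ be a mixed popular outcome supported on basic outcomes. Then $\phi(\pi,\mu)=\phi(\pi,\mu_0)$ for every outcome $\pi$.

*Proof.* Lemma 14 gives $\phi(\mu_0,\mu)=0$. Every outcome has nonpositive margin against $\mu$, so every basic outcome has margin exactly $0$ against $\mu$.

Let $P_a(h)$ be the probability under $\mu$ that the active agent $a$ is in house $h$. For consecutive houses $h<h'$, moving $a$ from $h$ to $h'$ raises its score against $\mu$ by $P_a(h)+P_a(h')$. Compare two basic outcomes that differ by exchanging active agents $a$ and $b$ between these houses. Both have margin $0$, so
$$P_a(h)+P_a(h')=P_b(h)+P_b(h').$$

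Along $H$, the differences $P_a(h)-P_b(h)$ therefore have the form $\delta,-\delta,\delta,\dots$. They sum to zero and $|H|$ is odd, so $\delta=0$. Since $\sum_aP_a(h)=h$, it follows that $P_a(h)=h/S$. Every agent thus has the same distribution of positions under $\mu$ and $\mu_0$. ∎

**Theorem 16.** Unless P = NP, no polynomial-time algorithm computes a mixed popular outcome for every roommate diversity game with strict Euclidean preferences.

*Proof.* Let $\mu$ be a mixed popular outcome of the constructed game. If the X3C instance has no solution, then $\phi(\mu,\mu_0)\ge0$ and Lemma 14 force $\mu$ to be supported on basic outcomes. If it has a solution, Lemmas 14 and 15 rule this out. Inspecting the support of $\mu$ therefore decides X3C. ∎

## 6 Popularity

We reduce from 3-SAT. Let $\psi$ have variables $\xi_1,\dots,\xi_\nu$ and distinct clauses of three literals each.

In our game, three rooms are wanted by more red agents than they can hold. The choice of agents to exclude from each of them encodes a truth assignment. A challenger can test the three choices by displacing these rooms.

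### 6.1 Roommate Diversity Game

Put $J=2\nu$ and $\kappa=2J+1$. For $c\in[3]$, let $u_c=\kappa^{c-1}$. The eight base positions are given by
$$p_1=J,\qquad p_{2c}=p_{2c-1}+Ju_c,\qquad p_{2c+1}=p_{2c}+2Ju_c+1,\qquad p_8=p_7+\kappa^3.$$
The odd rooms are fixed. For $c\in[3]$, room $2c$ moves right with range $2Ju_c$. Room $8$ moves left with range $\kappa^3-1$.

| Red agents | Number | Preferences |
|---|---|---|
| Choosers $a_{c,1},\dots,a_{c,J}$, for $c\in[3]$ | $J$ | $a_{c,j}$ has reach $(J+1-j)u_c$ to the right from $p_{2c}$ |
| Residents of $p_{2c}$, for $c\in[3]$ | $p_{2c}+\nu+1-J$ | reach $0$ |
| Residents of $p_{2c-1}$, for $c\in[3]$ | $p_{2c-1}-\nu-1$ | reach $0$ |
| Residents of $p_7$ and of $p_8$ | $p_7$ and $p_8$ | reach $0$ |

Let $K_c$ consist of the choosers $a_{c,j}$ and the red residents of $p_{2c}$. Then $|K_c|=p_{2c}+\nu+1$.

For an agent of $K_c$ with reach $\rho$, the positions preferred to $p_{2c-1}$ are exactly
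$$p_{2c-1}+1,\ \dots,\ p_{2c}+Ju_c+\rho.\tag{3}$$
This interval meets no zone other than $Z_{2c}$. Among the base positions, the agent ranks $p_{2c}$ first and $p_{2c-1}$ second.

### 6.2 Predefined Outcomes

A *selection* is a triple $U=(U_1,U_2,U_3)$ with $U_c\subseteq K_c$ and $|U_c|=\nu+1$. In the outcome $\pi_U$, the agents of $U_c$ sit at $p_{2c-1}$ and those of $K_c\setminus U_c$ sit at $p_{2c}$. All other red residents sit at their own base positions, and all blue agents are at home.

Let $t_c(j)=|U_c\cap\{a_{c,1},\dots,a_{c,j}\}|$. Define *signals* $g_c(e)$ for $e\in[0,2J]$ by
$$g_c(0)=0,\qquad g_c(J+1-j)=-2t_c(j),\qquad g_c(2J+1-j)=t_c(j)\qquad(j\in[J]).$$
A *test* with index $e=(e_1,e_2,e_3)\ne(0,0,0)$ is an inequality
$$g_1(e_1)+g_2(e_2)+g_3(e_3)\le b(e).$$

To each literal $\ell$ we associate one of the signals, written $G_c(\ell)$, and a number $h(\ell)$:
$$G_c(\xi_i)=-2t_c(2i-1),\quad h(\xi_i)=-2(i-1),\qquad G_c(\neg\xi_i)=t_c(2i-1),\quad h(\neg\xi_i)=i.$$
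We use the following tests. Their indices are pairwise distinct.

1. For $c\in[3]$ and $i\in[\nu]$, the tests $t_c(2i)\le i$ and $-2t_c(2i)\le-2i$.
2. For $c\in\{2,3\}$ and every literal $\ell$, the test $G_1(\ell)+G_c(\neg\ell)\le h(\ell)+h(\neg\ell)-1$.
3. For every clause $\ell_1\vee\ell_2\vee\ell_3$, the test $\sum_cG_c(\ell_c)\le\sum_ch(\ell_c)-1$.

For $c\in[3]$, $j\in[J]$ and every test index $e$, set the rewards
$$f_{2c}\big((J+1-j)u_c\big)=p_{2c}-2j-\nu-1,\qquad f_{2c}\big((2J+1-j)u_c\big)=p_{2c},$$
$$f_8(e_1u_1+e_2u_2+e_3u_3)=p_8-b(e).$$
The last formula is well defined because representations in base $\kappa$ are unique.

Let $F_0$ be the largest absolute value of these rewards. Every other positive displacement is *forbidden* and has reward $-(r+3F_0+1)$. Lemma 13 completes the game in polynomial time.

### 6.3 Hardness

**Lemma 17.** Some selection passes all tests if and only if $\psi$ is satisfiable. Moreover, each single test holds with strict inequality for some selection.

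*Proof.* The tests of the first kind hold exactly when each $U_c$ contains one agent from every pair $\{a_{c,2i-1},a_{c,2i}\}$, together with one resident. Such a set encodes the truth assignment in which $\xi_i$ is true if and only if $a_{c,2i-1}\in U_c$. Every truth assignment arises in this way.

For such a set, $G_c(\ell)=h(\ell)$ if $\ell$ is false, and $G_c(\ell)\le h(\ell)-1$ if $\ell$ is true. The tests of the second kind then say that the three truth assignments agree. Those of the third kind say that every clause is satisfied.

A test of the first kind holds strictly when $U_c$ consists only of residents, or when it consists of $a_{c,1},\dots,a_{c,\nu+1}$, respectively. For any other test, choose the sets $U_c$ independently so that each literal involved is true. ∎

**Lemma 18.** Let $U$ be a selection and $\pi$ an outcome.

1. If $\pi$ is not framed or has a forbidden displacement, then $\phi(\pi,\pi_U)<0$.
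2. If $\pi$ is framed and has no displaced room, then $\phi(\pi,\pi_U)\le0$.
3. In all other cases, there is a test index $e$ with $d_{2c}=e_cu_c$ for $c\in[3]$, and
$$\phi(\pi,\pi_U)\le g_1(e_1)+g_2(e_2)+g_3(e_3)-b(e).$$

For every selection and every test, some outcome attains the bound in claim 3.

*Proof.* Claim 1 follows from Lemma 13 and the choice of the forbidden reward. Assume that $\pi$ is framed and has no forbidden displacement. We bound the total vote of $K_c$ using (3).

- Suppose $d_{2c}=0$. Only agents of $U_c$ can gain, and only at $p_{2c}$. For each one who does, an agent of $K_c\setminus U_c$ is excluded from that room and loses. The total is at most $0$.
- Suppose $d_{2c}=(J+1-j)u_c$. All agents of $U_c$ can gain. Of the other $p_{2c}$ agents, $j-t_c(j)$ can gain and the rest must lose. The total is at most $\nu+1+2(j-t_c(j))-p_{2c}$.
- Suppose $d_{2c}=(2J+1-j)u_c$. Exactly $t_c(j)$ agents of $U_c$ can gain, and all agents of $K_c\setminus U_c$ must lose. The total is at most $t_c(j)-p_{2c}$.

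In each case, adding $f_{2c}(d_{2c})$ to the bound gives $g_c(d_{2c}/u_c)$.

Red residents of fixed rooms vote at most $0$. Those of room $8$ vote at most $0$, and vote $-p_8$ in total if that room is displaced. Finally, $d_8=d_2+d_4+d_6$. If this number is positive and not forbidden, its digits in base $\kappa$ form a test index. Claims 2 and 3 follow.

To attain the bound, start from $\pi_U$ and use the displacements of the test. Put the agents who can gain from a displaced room $2c$ into it. There are at most $\nu+1+J\le p_{2c}$ of them, so they fit. Leave all other red agents in place, except those who must lose. These fill the remaining red seats. Arrange the blue agents as in Lemma 13. ∎

**Theorem 19.** Deciding whether a roommate diversity game with single-peaked preferences has a popular outcome is NP-complete. Hardness holds for eight rooms and strict Euclidean preferences.

*Proof.* Membership in NP follows from Theorem 7. If $\psi$ is satisfiable, some selection $U$ passes all tests, and $\pi_U$ is popular by Lemma 18.

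Conversely, let $\pi$ be popular. It does not fall under claim 1 of Lemma 18. It does not fall under claim 3 either, because it would lose to $\pi_U$ for a selection that passes the corresponding test strictly. Thus all rooms are at their base positions.

At least $\nu+1$ agents of each $K_c$ are not at $p_{2c}$. Choose $U_c$ among them. Every agent weakly prefers $\pi_U$ to $\pi$, so $\pi_U$ is popular by Observation 2. The last statement of Lemma 18 shows that $U$ passes all tests. Hence $\psi$ is satisfiable. ∎

## 7 Weakly Single-Peaked Preferences

We show that the strict comparisons in Definition 1 are needed. Let $\psi$ be a 3-CNF formula with $m$ clauses over the $\nu$ variables $V_\exists\cup V_\forall$. By padding, assume that $m\ge3$, that $V_\exists\ne\emptyset$, and that each clause has three distinct variables.

### 7.1 Roommate Diversity Game

Put $\Delta=\nu+2m$ and $z_0=10\nu m$. From left to right, take the following consecutive disjoint zones:

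- a *balancing zone* $[z_0,z_0+\nu(\Delta+1)]$;
- a zone $[z_v,z_v+\Delta+1]$ for each variable $v$;
- $2m$ *clause zones* $\{y_1\},\dots,\{y_{2m}\}$.

There are $k=1+\nu+2m$ rooms of size $s=2y_{2m}$.

Each literal has a *top* position. For $v\in V_\exists$, the tops of $v$ and $\neg v$ are $z_v+\Delta$ and $z_v+\Delta+1$. For $v\in V_\forall$, they are $z_v$ and $z_v+1$.

For each literal $\ell$ of a variable $v$ and each clause $c\in[m]$, create a red *literal agent*. Its *deadline* is $y_{2c-1}$ if $\ell$ occurs in clause $c$, and $y_{2c}$ otherwise. It approves the top of $\ell$, is neutral about all other positions from $z_v$ to its deadline, and disapproves the rest.

The following agents approve the listed positions and disapprove all others.

| Agents | Number and colour | Approved positions |
|---|---|---|
| Anchors | $z_0$ red | the balancing zone |
| Anchors, $v\in V_\exists$ | $z_v$ red | the zone of $v$ |
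| Anchors, $v\in V_\forall$ | $z_v-m$ red | the zone of $v$ |
| Anchors, $c\in[m]$ | $y_{2c-1}-2$ red | $y_{2c-1}$ |
| Anchors, $c\in[m]$ | $y_{2c}-(\nu-2)$ red | $y_{2c}$ |
| Fans, $v\in V_\exists$ | $m-1$ blue | $z_v$ |
| Fans, $v\in V_\forall$ | $1$ blue | $z_v$ |
| Fans, $v\in V_\forall$ | $1$ red | $z_v+1$ |
| Fans, $v\in V_\forall$ | $m+2$ blue | $z_v+\Delta$ |
| Triggers | $\nu+1$ blue | the last $\nu+1$ positions of the balancing zone |

Finally, add completely indifferent *dummies* so that
$$|R|=z_0+\nu(\Delta+1)+\sum_vz_v+\sum_iy_i,\qquad |B|=ks-|R|.$$
All preferences are weakly single-peaked and trichotomous.

### 7.2 Predefined Outcomes

Again call an outcome *framed* if it has one room in each zone. Write $z_v+o_v$ for the position of the room of $v$. The balancing room is then at $z_0+\nu(\Delta+1)-\sum_vo_v$. The triggers approve it exactly when $\sum_vo_v\le\nu$.

We classify each variable room as *high*, *low* or *stray*. The table gives the values of $o_v$ and, in parentheses, the number of literal agents and fans who approve the room.

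| Variable | High | Low | Stray |
|---|---|---|---|
| $v\in V_\exists$ | $\Delta,\ \Delta+1\quad(m)$ | $0\quad(m-1)$ | all others $\quad(0)$ |
| $v\in V_\forall$ | $\Delta\quad(m+2)$ | $0,\ 1\quad(m+1)$ | all others $\quad(0)$ |

The *cost* of a variable room is the drop in this number compared with a high room. It is $0$ for a high room, $1$ for a low room, and at least $3$ for a stray room.

For a truth assignment $\alpha$ of $V_\exists$, define a framed outcome $\pi_\alpha$ as follows. Every variable room is high, and the room of each $v\in V_\exists$ is at the top of its true literal. All anchors sit in their own zones. The room of $v$ contains all $2m$ literal agents of $v$ and all fans who approve it. They fit because $\Delta\ge2m$ and every room has at least $y_{2m}$ blue seats. The remaining seats are filled arbitrarily.

### 7.3 Hardness

Fix $\alpha$ and a framed outcome $\pi$. An agent other than a dummy is *misplaced* if at least one of the following holds:

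- it approves some room of $\pi$ but is not in that room;
- it is neutral about its room in $\pi_\alpha$ and disapproves its room in $\pi$.

Let $X(\pi,\alpha)$ be the set of misplaced agents.

**Lemma 20.** If $\pi$ is framed and all variable rooms are high, then $\phi(\pi,\pi_\alpha)\le0$. If it is framed and all are low, then $\phi(\pi,\pi_\alpha)\le1-|X(\pi,\alpha)|$, with equality when $X(\pi,\alpha)$ is empty. Every other outcome loses to $\pi_\alpha$.

*Proof.* There are at most $5\nu m$ literal agents, fans and triggers, and no other agent can gain. Each zone has more than $5\nu m$ anchors. An outcome that is not framed leaves some zone empty, and therefore loses.

Let $\pi$ be framed. No literal agent disapproves its room in $\pi_\alpha$. The vote of any agent other than a dummy is therefore
$$\mathbf 1[\text{approves in }\pi]-\mathbf 1[\text{approves in }\pi_\alpha]-\mathbf 1[\text{neutral in }\pi_\alpha\text{ and disapproves in }\pi].$$
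Summing gives
$$\phi(\pi,\pi_\alpha)\le(\nu+1)\,\mathbf 1\Big[\sum_vo_v\le\nu\Big]-\text{total cost}-|X(\pi,\alpha)|,$$
with equality if nobody is misplaced.

If some room is high, the first term vanishes because $\Delta>\nu$. The bound is then nonpositive, and it is negative unless all rooms are high. If no room is high, the total cost is $\nu$ when all are low and at least $\nu+2$ otherwise. When all are low, the first term equals $\nu+1$. ∎

**Lemma 21.** The outcome $\pi_\alpha$ is popular if and only if no extension of $\alpha$ satisfies $\psi$.

*Proof.* By Lemma 20, $\pi_\alpha$ is defeated exactly when some framed outcome has only low variable rooms and no misplaced agent. The positions of low rooms specify a truth assignment $\beta$ of $V_\forall$, in which a literal is true if there is a room at its top. Every $\beta$ arises in this way.

Fix these positions. All agents who approve a room must sit in it, and they fit. They occupy every red seat of the variable rooms. They leave $2$ red seats free at $y_{2c-1}$ and $\nu-2$ at $y_{2c}$.

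The only remaining requirement concerns the agents of literals that are false under $(\alpha,\beta)$. There are $\nu$ of them for each clause. Each needs a free seat in a clause room no later than its deadline. This is possible exactly when, for each $i$, the number of deadlines up to $y_i$ is at most the number of free seats up to $y_i$.

At $y_{2c}$, both numbers are $\nu c$. At $y_{2c-1}$, there are $\nu(c-1)+2$ free seats, while the number of deadlines is $\nu(c-1)$ plus the number of false literals in clause $c$. Thus the seating exists exactly when $(\alpha,\beta)$ satisfies $\psi$. ∎

**Theorem 22.** For roommate diversity games with weakly single-peaked trichotomous preferences, testing popularity is co-NP-complete, and deciding whether a popular outcome exists is $\Sigma_2^p$-complete.

*Proof.* Both upper bounds follow from the definition of popularity. For co-NP-hardness, apply Lemma 21 with one existential variable that occurs in no clause.

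For $\Sigma_2^p$-hardness, it remains to show that, if some outcome $\pi$ is popular, then some $\pi_\alpha$ is popular. By Lemma 20, $\pi$ is framed, and its variable rooms are all high or all low.

If they are all high, their positions agree with those of some $\pi_\alpha$. In $\pi_\alpha$, every agent has a best position among the available ones. Observation 2 shows that $\pi_\alpha$ is popular.

Suppose that they are all low. Consider the red agents who approve a variable room or a clause room, the agents of false universal literals, and the agents of all existential literals. By the count in Lemma 21, they outnumber the red seats in the variable and clause rooms by $m|V_\exists|\ge3$. At least three of them therefore sit in the balancing room, which they disapprove.

Take any $\alpha$ and its complement $\bar\alpha$. Each of these three agents belongs to $X(\pi,\alpha)$ or to $X(\pi,\bar\alpha)$. One of the two sets has at least two members. By Lemma 20, $\pi$ loses to $\pi_\alpha$ or to $\pi_{\bar\alpha}$, a contradiction. ∎

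## 8 Conclusion

Single-peaked preferences separate the three notions studied by Ge and Itoh. Strict popularity becomes solvable in polynomial time. Popularity becomes efficiently testable, and its existence problem is NP-complete. Mixed popularity remains hard, even for Euclidean preferences.

Two questions remain. The dynamic program of Lemma 6 has a large exponent, which we have not tried to reduce, and a practical algorithm would be of interest. We also do not know the complexity of strict popularity for weakly single-peaked preferences.

## References

1. D. J. Abraham, R. W. Irving, T. Kavitha and K. Mehlhorn. Popular matchings. *SIAM Journal on Computing* 37(4), 2007.
2. S. Barberà and C. Beviá. Locating public facilities by majority: Stability, consistency and group formation. *Games and Economic Behavior* 56, 2006.
3. N. Betzler, A. Slinko and J. Uhlmann. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research* 47, 2013.
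4. P. Biró, R. W. Irving and D. F. Manlove. Popular matchings in the marriage and roommates problems. *CIAC*, 2010.
5. D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56, 1948.
6. N. Boehmer and E. Elkind. Stable roommate problem with diversity preferences. *IJCAI*, 2020. arXiv:2004.14640.
7. A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 2002.
8. F. Brandt and M. Bullinger. Finding and recognizing popular coalition structures. *Journal of Artificial Intelligence Research* 74, 2022.
9. R. Bredereck, E. Elkind and A. Igarashi. Hedonic diversity games. *AAMAS*, 2019.
10. M. Bullinger and M. Gilboa. Settling the complexity of popularity in additively separable and fractional hedonic games. arXiv:2411.05713, 2024.
11. Á. Cseh, T. Friedrich and J. Peters. Pareto optimal and popular house allocation with lower and upper quotas. arXiv:2107.03801, 2021.
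12. M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
13. S. Ge and T. Itoh. Popularity on the roommate diversity problem. arXiv:2210.07911, 2022.
14. M. Gilboa. Complexity of strong popularity in hedonic games. arXiv:2607.27277, 2026.
15. P.-T. Lin, H.-L. Wang and K.-M. Chao. Computing a Condorcet winner of a 1-Euclidean election. *COMSOC*, 2018.
16. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
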